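# Function Values Can Beat Gradients in Bilevel Optimization: The Optimal Cost of a Large Upper-Level Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many exact function values are needed to find an $\epsilon$-stationary point of a nonconvex–strongly-convex bilevel problem with $d_1$ upper variables, $d_2$ lower variables, $n$ samples and condition number $\kappa$. The coordinate-wise method VRZSBO has stated complexity $O((d_1+d_2)\sqrt n\kappa^4\epsilon^{-2})$. Its authors suggested that a sublinear dependence on $d_2$ would make function values cheaper than gradients priced at $d_1+d_2$. We obtain such a speedup from $d_1$ instead.

Under the same assumptions, with all constants except $\kappa$ normalized to one, a random-subspace method succeeds with probability $2/3$ using
$$O\big(d_1\min\{\kappa n,\kappa^3\sqrt n\}\epsilon^{-2}\big)+\tilde O\big(d_2\sqrt n\kappa^{7/2}\epsilon^{-2}\big)$$
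values, plus an initial $\tilde O((d_1+d_2)n)$. For $\kappa\ge64$, $\epsilon\lesssim1/\kappa$, $\sqrt n\lesssim\kappa/\epsilon$ and polynomially large dimensions, we prove that the first term is necessary for every randomized algorithm. In that range, gradient methods need $\Omega(\min\{\kappa^2n,\kappa^3\sqrt n\}\epsilon^{-2})$ calls.

If moreover $d_1\ge\tilde\Omega(\kappa^{5/2}d_2)$, the value complexity is determined up to a constant factor. For $n\le\kappa^2$ it is then smaller, by a factor $\Omega(\kappa)$, than the cost of any gradient method at the price above. In the same regime the expectation case has complexity $\Theta(d_1\kappa^4\epsilon^{-3})$, where the VRZSBO bound has $\kappa^8$.

## 1 INTRODUCTION

We consider the problem
$$\min_{x\in\mathbb R^{d_1}}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y),$$
where $f=\mathbb E_\xi f_\xi$, $g=\mathbb E_\xi g_\xi$, and $g$ is strongly convex in $y$. In the *finite-sum case*, $\xi$ is uniform on $[n]$. In the *expectation case*, its distribution is arbitrary. The hypergradient is
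$$\nabla\Phi(x)=\big(\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf\big)(x,y^*(x)).\tag{1}$$

VRZSBO (Anonymous) estimates every derivative in (1) by coordinate-wise differences. It thus imitates a gradient method, paying order $d_1+d_2$ values for each gradient. Section 4.2 of that paper raises the possibility of beating this exchange rate, and its conclusion asks whether random directions can match coordinates. These remarks lead to the following question.

> If a gradient costs $d_1+d_2$ function values, can a zeroth-order bilevel method be cheaper than every first-order method? How cheap can it be?

We answer both parts when the dimensions are large and $d_1$ dominates $d_2$.

### 1.1 KEY PROBLEM: WHERE THE CURVATURE LIES

The function $\Phi$ is $O(\kappa^3)$-smooth. Informally, only directions that move $y^*(x)$ have curvature beyond $O(\kappa)$, and there are at most $d_2$ of them. This suggests probing a random subspace of dimension about $d_1/\kappa^2+d_2$.

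Variance reduction complicates this, because the subspace must stay fixed for $\sqrt n$ steps while the iterates come to depend on it. We show that dimension about $\sqrt n\,d_1/\kappa^2+d_2$ suffices. The saving therefore disappears at $n\approx\kappa^4$. Our lower bound shows that this threshold belongs to the problem and not just to the method.

### 1.2 RELATED WORK

**Upper bounds.** Other fully zeroth-order bilevel methods are due to Aghasi and Ghadimi (2024), Aghasi et al. (2025) and Rando and Vaiter (2026). The best finite-sum gradient bound we know is $\tilde O(n+\sqrt n\kappa^{7/2}\epsilon^{-2})$, attained by SICBO (Zhou and Niu, 2026). Our coefficient of $d_2$ is their rate, and we use their refresh period $\sqrt{n/\kappa}$. Our improvement is in the coefficient of $d_1$.

Random subspaces are a known tool (Kozak et al., 2021), and random directions are known to exploit a small Hessian trace (Yue et al., 2023; Peng et al., 2026b). We need no trace assumption.

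**Lower bounds.** For single-level problems, Xia and Yuan (2026) prove that $\Omega(d\epsilon^{-2})$ exact values are needed. Peng et al. (2026a) prove that $\Omega(\sqrt n\epsilon^{-2})$ gradients are needed under individual smoothness. For bilevel problems, Zhou and Niu (2026, Appendix F) obtain $\Omega(\sqrt n\kappa^2\epsilon^{-2})$ gradients. Chen et al. (2026) obtain $\Omega(\kappa^{5/2}\epsilon^{-2})$ for deterministic methods, in a class without a global bound on $\nabla_yf$.

Our instance uses hidden directions as in Carmon et al. (2020). Like that of Xia and Yuan, it reveals each direction only after a second block of variables has located a hidden point. The new part is to realize this mechanism through the lower level with the optimal dependence on $\kappa$ and $n$.

Our contributions are as follows.

- We give a random-subspace algorithm that reduces the coefficient of $d_1$ (Theorem 1).
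- We prove that this coefficient is optimal, with no logarithmic gap, in the range of Theorem 2.
- In that range we improve the gradient lower bound of Zhou and Niu by a factor $\min\{\sqrt n,\kappa\}$. This separates the two oracles when $d_1$ dominates (Corollary 1).

Table 1: Leading terms, with $d=d_1+d_2$. The last two rows require the conditions of Theorem 2.

| Result | Oracle | Finite sum | Expectation |
|---|---|---|---|
| VRZSBO | value | $O(d\sqrt n\kappa^4\epsilon^{-2})$ | $O(d\kappa^8\epsilon^{-3})$ |
| SICBO | gradient | $\tilde O(\sqrt n\kappa^{7/2}\epsilon^{-2})$ | – |
| **Theorem 1** | value | $O(d_1\min\{\kappa n,\kappa^3\sqrt n\}\epsilon^{-2})+\tilde O(d_2\sqrt n\kappa^{7/2}\epsilon^{-2})$ | $O(d_1\kappa^4\epsilon^{-3})+\tilde O(d_2\kappa^{13/2}\epsilon^{-3})$ |
| **Theorem 2(a)** | value | $\Omega(d_1\min\{\kappa n,\kappa^3\sqrt n\}\epsilon^{-2})$ | $\Omega(d_1\kappa^4\epsilon^{-3})$ |
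| **Theorem 2(b)** | gradient | $\Omega(\min\{\kappa^2n,\kappa^3\sqrt n\}\epsilon^{-2})$ | – |

## 2 PRELIMINARIES

**Notation.** Norms are Euclidean or operator norms. We write $c=(x,y)$, $c^*(x)=(x,y^*(x))$, $\mu=1/\kappa$ and $[0]=\emptyset$. The letter $C$ denotes an absolute constant that may change between occurrences. The notation $\tilde O$ hides powers of $\log(2n\kappa/\epsilon)$, where $\epsilon\le1$ and $n$ is read as $1$ in the expectation case.

**Assumption 1** (Regularity). *For every $\xi$, the functions $f_\xi$ and $g_\xi$ are $1$-smooth, $\nabla^2g_\xi$ is $1$-Lipschitz, $g_\xi(x,\cdot)$ is $\mu$-strongly convex, and $\|\nabla_yf_\xi\|\le1$. Also $\Phi(0)-\inf\Phi\le1$ and $\|y^*(0)\|\le1$.*

**Assumption 2** (Variance). *At every point, each of $\nabla_xf_\xi$, $\nabla_yf_\xi$, $\nabla_yg_\xi$, $\nabla^2_{xy}g_\xi$ and $\nabla^2_{yy}g_\xi$ has variance at most $1$.*

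These are the assumptions of VRZSBO, with the constants and the initial errors normalized.

**Definition 1** (Oracles). *A value query $(\xi,c)$ returns $f_\xi(c)$ and $g_\xi(c)$ exactly. A gradient query also returns their gradients. In the finite-sum case the algorithm chooses $\xi$. In the expectation case it draws a new sample or reuses an old one. An algorithm solves a problem if its output satisfies $\|\nabla\Phi(\hat x)\|\le\epsilon$ with probability at least $2/3$. Its cost is its maximum number of queries.*

**Remark 1.** Queries and outputs may lie anywhere. By Markov's inequality, our lower bounds also apply to mean-square guarantees, after rescaling $\epsilon$ by a constant.

## 3 THE PROPOSED ALGORITHM

### 3.1 GENERAL FRAMEWORK

We use the auxiliary quadratic of Dagréou et al. (2022), as VRZSBO does. Let $B_\xi=\nabla^2_{xy}g_\xi$ and $H_\xi=\nabla^2_{yy}g_\xi$, and define
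$$R_\xi(c,z)=\tfrac12z^\top H_\xi(c)z-z^\top\nabla_yf_\xi(c),\qquad h_\xi(c,z)=\nabla_xf_\xi(c)-B_\xi(c)z.$$
Dropping $\xi$ means taking the mean. The minimizer of $R(c,\cdot)$ is $z(c)=H(c)^{-1}\nabla_yf(c)$. By (1) and the identity $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$,
$$\nabla\Phi(x)=h\big(c^*(x),z(c^*(x))\big),\qquad\|z(c)\|\le\kappa,\qquad\|z(c)-z(c')\|\le2\kappa^2\|c-c'\|.\tag{2}$$

### 3.2 ESTIMATE DIRECTIONAL DERIVATIVES

**Lemma 1.** *To any prescribed accuracy, $\nabla_yg_\xi(c)$ and $\nabla_zR_\xi(c,z)$ can be computed from $O(d_2)$ values. For $S\in\mathbb R^{d_1\times m}$, the vector $S^\top h_\xi(c,z)$ can be computed from $O(m)$ values.*

*Proof.* Each coordinate is a combination of a first directional derivative and a form $u^\top\nabla^2g_\xi(c)u'$. A forward difference with step $\tau$ along $u$ has error at most $\tau\|u\|^2/2$. The quotient
$$\tau^{-2}\big[g_\xi(c+\tau u+\tau u')-g_\xi(c+\tau u)-g_\xi(c+\tau u')+g_\xi(c)\big]$$
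is the average of $u^\top\nabla^2g_\xi u'$ over a parallelogram. Its error is therefore at most $\tau\|u\|\|u'\|(\|u\|+\|u'\|)$. Take $\tau$ small. $\square$

### 3.3 ALGORITHM DESIGN

Fix a small absolute constant $\gamma$, and then set
$$\eta=\gamma\epsilon/\kappa^3,\qquad T=\lceil40/(\eta\epsilon)\rceil,\qquad\ell=C\log(2n\kappa/\epsilon),\qquad K=\lceil\sqrt{N_x}\rceil.$$
Here $N_x=n$ in the finite-sum case and $N_x=\lceil\kappa^2/(\gamma\epsilon)^2\rceil$ in the expectation case.

In the finite-sum case with $K<\kappa^2$, a *sketch* is a $d_1\times m$ matrix with independent $N(0,1/m)$ entries, where
$$m=\lceil Kd_1/\kappa^2+Cd_2\ell\rceil.$$
In all other cases the sketch is the identity and $m=d_1$.

---

**Algorithm 1** Random-subspace zeroth-order bilevel method

Set $x_0=0$. Obtain $y_0$, and then $z_0$, from the procedure TRACK of Lemma 2. For $t=0,\dots,T-1$, with $c_t=(x_t,y_t)$:

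1. If $K$ divides $t$, draw a new sketch $S$. Let $v_t$ be the average of $S^\top h_\xi(c_t,z_t)$ over all $n$ samples, or over $N_x$ fresh samples in the expectation case.
2. Otherwise, let $v_t$ be $v_{t-1}$ plus the average of $S^\top[h_\xi(c_t,z_t)-h_\xi(c_{t-1},z_{t-1})]$ over $K$ fresh samples.
3. Set $x_{t+1}=x_t-\eta Sv_t/\|v_t\|$, with $0/0=0$.
4. Obtain $y_{t+1}$ by TRACK on $g_\xi(x_{t+1},\cdot)$ with tolerance $\delta_y=3\eta$.
5. Obtain $z_{t+1}$ by TRACK on $R_\xi(c_{t+1},\cdot)$ with tolerance $\delta_z=72\kappa^2\eta$.

Return a uniformly random element of $x_0,\dots,x_{T-1}$. All derivatives are computed by Lemma 1, to accuracy $\gamma\epsilon/K$ in steps 1 and 2.

---

### 3.4 CONVERGENCE ANALYSIS

**Inner iteration analysis.** Let $r_{t,\xi}$, for $0\le t\le T$, be $1$-smooth and $\mu$-strongly convex functions with means $r_t$. The $t$-th family may depend on the history before round $t$. Suppose $\|\nabla r_0(0)\|\le1$, and fix a tolerance $\delta\in[e^{-\ell},1/2]$.

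In the finite-sum case put $N=n$. In the expectation case put $N=\lceil C(\kappa+\nu^2/\delta^2)\ell\rceil$, where $\nu^2$ bounds the variance of $\nabla r_{t,\xi}(u)$ whenever $\|\nabla r_t(u)\|\le6$.

**Lemma 2** (Tracking). *A procedure TRACK produces $u_0,\dots,u_T$ from $\tilde O(N+T\sqrt{N\kappa})$ sufficiently accurate sample gradients. Except with probability $C(T+\ell)e^{-\ell}$, we have $\|\nabla r_t(u_t)\|\le3\delta$ at $t=0$ and for as long as*
$$\sup_\xi\|\nabla r_{t,\xi}(u_{t-1})-\nabla r_{t-1,\xi}(u_{t-1})\|\le\delta.\tag{3}$$
*At those times $\|u_t-\arg\min r_t\|\le3\kappa\delta$ and, for $t\ge1$, $\|u_t-u_{t-1}\|\le7\kappa\delta$.*

**Outer iteration analysis.** The next lemma shows that one sketch serves a whole epoch. Part (iv) holds uniformly, so it applies to iterates that depend on $S$.

**Lemma 3** (One sketch per epoch). *Fix $\bar x$, and let $\mathcal B$ be the ball of radius $20K\kappa\eta$ about $c^*(\bar x)$. With probability at least $1-e^{-\ell}$, a sketch $S$ has the following properties.*

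*(i) $\|S\|\le3\kappa$, and $\|S^\top B_\xi(c)\|\le3$ for all $\xi$ and all $c\in\mathcal B$.*

*(ii) For $c,c'\in\mathcal B$ and $\|z\|\le2\kappa$,*
$$\|S^\top[h_\xi(c,z)-h_\xi(c',z')]\|\le9\kappa^2\|c-c'\|+3\|z-z'\|.$$

*(iii) On $\|\lambda\|\le K\eta$, the map $\lambda\mapsto c^*(\bar x+S\lambda)$ is $6\kappa$-Lipschitz and $\lambda\mapsto\Phi(\bar x+S\lambda)$ is $90\kappa^3$-smooth.*

*(iv) For every $x=\bar x+S\lambda$ with $\|\lambda\|\le K\eta$,*
$$\|S^\top\nabla\Phi(x)\|\ge\tfrac12\|\nabla\Phi(x)\|-28\gamma\epsilon.$$

**Theorem 1** (Upper bounds). *Under Assumption 1, Algorithm 1 solves the finite-sum case with*
$$O\Big(d_1\big(n+\min\{\kappa n,\kappa^3\sqrt n\}\epsilon^{-2}\big)\Big)+\tilde O\Big(d_2\big(n+\sqrt n\kappa^{7/2}\epsilon^{-2}\big)\Big)$$
*value queries. Under Assumptions 1 and 2, it solves the expectation case with $O(d_1\kappa^4\epsilon^{-3})+\tilde O(d_2\kappa^{13/2}\epsilon^{-3})$ value queries.*

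The proofs are in Appendix B.

## 4 LOWER BOUNDS

The algorithm's parameters play no role in this section, and we reuse their letters. We treat both oracles together. Put $J=1$ for the value oracle and $J=\sqrt\kappa$ for the gradient oracle, and let $\mathcal K=\kappa J^2$.

**Theorem 2** (Lower bounds). *There are absolute constants $c_*,C_*>0$ with the following property. Suppose*
$$\kappa\ge64,\qquad\epsilon\le c_*/\kappa,\qquad\sqrt n\le c_*\kappa/\epsilon,\qquad\min\{d_1,d_2\}\ge C_*\mathcal K^2\epsilon^{-4}\log(2d_1).$$
*A randomized algorithm that solves every finite-sum problem satisfying Assumptions 1 and 2 needs*

*(a) $\Omega(d_1\min\{\kappa n,\kappa^3\sqrt n\}\epsilon^{-2})$ queries to the value oracle;*

*(b) $\Omega(\min\{\kappa^2n,\kappa^3\sqrt n\}\epsilon^{-2})$ queries to the gradient oracle.*

*Under the same conditions on $\kappa,\epsilon,d_1,d_2$, the expectation case needs $\Omega(d_1\kappa^4\epsilon^{-3})$ value queries.*

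### 4.1 ADD CURVATURE THROUGH THE LOWER LEVEL

Let $\chi$ be a smooth radial function with values in $[0,1]$ that equals $1$ on the unit ball and $0$ at radius at least $2$. We use the same profile in every dimension, so its first three derivatives are bounded by an absolute constant.

The following lemma makes one lower variable $e$ compute a small function $F$ of the other variables. The function $F$ may have curvature of order $\kappa$.

**Lemma 4.** *Let $w\le1/\kappa$ and $F(c)=\kappa w^2G(c/w)$, where $G$ and its first three derivatives are bounded by $\eta_0<1$. Define*
$$\Gamma(c,e)=\mu\,\chi(e/w)\big(F(c)^2-2eF(c)\big).$$
*Then $\|\nabla^2\Gamma\|\le C\eta_0\mu$, $\|\nabla^3\Gamma\|\le C\eta_0$ and $|F|<w$. For $|e|\le w$ we have $\mu e^2+\Gamma=\mu(e-F)^2$.*

*Proof.* With $\hat e=e/w$, we have $\Gamma=w^3\chi(\hat e)(\kappa wG^2-2\hat eG)$. As a function of $(c/w,\hat e)$, the factor after $w^3$ has derivatives up to order three bounded by $C\eta_0$. Rescaling gives the derivative bounds. The other claims are immediate. $\square$

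### 4.2 THE HARD INSTANCE

Choose small absolute constants in the order $\alpha$, $a$, $b$, $c_*$. Set
$$r=\frac{8\epsilon}{b\alpha^3\mathcal K},\qquad s=b\mathcal Kr^2,\qquad\Lambda=\max\Big\{4,\frac{\sqrt n\,\mathcal K}{\kappa^3}\Big\},\qquad T=\Big\lfloor\frac1{s\Lambda}\Big\rfloor,$$
$$R=C_0\Lambda\sqrt T,\qquad\delta=\frac{\alpha^3}{4\sqrt T},\qquad w_1=Jr,\qquad w_2=\kappa Jr,\qquad w_3=\kappa\Lambda r,$$
where $C_0$ is a large absolute constant. For small $c_*$, the hypotheses give $w_j\le1/\kappa$. Also $s\Lambda\le bw_3^2\le b$. Hence
$$T\ge16,\qquad T=\Theta\big(\min\{\mathcal K,\kappa^3/\sqrt n\}\epsilon^{-2}\big),\qquad R/\delta=O(\Lambda T)=O(\mathcal K\epsilon^{-2}).\tag{4}$$

**Variables.** Let $m=\lceil C\mathcal K^2\epsilon^{-4}\log(2d_1)\rceil$. Let $k=d_1-m$ for the value oracle and $k=m$ for the gradient oracle. For large $C_*$ we have $k\ge m$, and there is room for all the following blocks.

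The upper variables are $x_1\in\mathbb R^m$ and $x_2\in\mathbb R^k$. The lower variables are $p,q\in\mathbb R^m$, $e\in\mathbb R^3$ and, for the gradient oracle only, $o\in\mathbb R^k$. Spare upper coordinates do not appear in the instance. Spare lower coordinates appear only in the term $\mu\|y\|^2$. Write
$$X=\frac p{a\kappa r},\qquad W=\frac{x_2}r\ \text{ (value oracle)},\qquad W=\frac o{Jr}\ \text{ (gradient oracle)}.$$

**Randomness.** Let $v_0,\dots,v_T$ be a uniformly random orthonormal sequence in $\mathbb R^m$. Independently, let $A_1,\dots,A_n\in\mathbb R^{k\times m}$ have independent $N(0,1/k)$ entries. Put $A=n^{-1/2}\sum_iA_i$ and $u_t=\langle v_t,X\rangle$. We call $Av_t$ the $t$-th *key*.

**The base function.** Let $\mathcal H_\rho(X)$ be the Huber function, equal to $\|X\|^2/2$ for $\|X\|\le\rho$ and to $\rho\|X\|-\rho^2/2$ otherwise. Define
$$\psi(u)=\int_0^u\min\{(|\tau|-\delta)_+,1\}\,d\tau,\qquad M(X)=\frac{\mathcal H_R(X)}\Lambda-\chi(X/R)\sum_{t=1}^T\psi(u_t).$$
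We will see that $\nabla M$ is small only near the vertices $X_I=\Lambda\sum_{t\in I}v_t$, for $I\subseteq[T]$. The bumps $\beta_I(X)=\chi(8(X-X_I)/\Lambda)$ around these vertices have disjoint supports.

**Three corrections.** For $I\ne[T]$, let $j(I)=\min([T]\setminus I)$. Put $L_I(W)=\chi(10(W/\alpha-Av_t))$ if $I=[t]$, and $L_I=1$ if $I$ is not of this form. Let $\theta(u)=u\chi(u)$. Define $P$ by $P(0)=0$ and $\nabla P(W)=\chi(W)W$. Set
$$F_1=-s\alpha^3\sum_{I\ne[T]}\beta_I(X)\,\theta(u_{j(I)})\,L_I(W),\qquad F_2=s(\kappa^2-\kappa)P(W/\kappa),$$
$$F_3=-\frac{s\alpha\sqrt n}{a\kappa r}\,\chi(q/w_3)\sum_{t=0}^{T-1}\beta_{[t]}(X)\langle v_t,q\rangle.$$

The term $F_1$ adds a slope at every vertex except the last. At $X_{[t]}$ this slope is visible only when $W/\alpha$ is near the $t$-th key. The term $F_2$ confines $W$, and $F_3$ pulls $W/\alpha$ toward that key.

**The objectives.** Let $\varsigma(q)=\varphi(\|q\|)$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(\rho)=c_0(1-\chi(4\rho))$. This function is convex, vanishes for $\|q\|\le1/4$, and has Hessian at least $c_0I/2$ for $\|q\|\ge1$. Fix the absolute constant $c_0$ so that its second and third derivatives are at most $1/4$.

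Let $\Gamma_j$ be the function of Lemma 4 for $(F_j,w_j,e_j)$. Define
$$f_i=f=\tfrac14\Big(e_1+e_2+e_3+sM(X)+\frac s\kappa\mathcal H_\kappa(W)\Big),$$
$$g_i=\mu\|y\|^2-2a\langle x_1,p\rangle-2\mu J\langle x_2,o\rangle-2a\chi(x_2)\chi(q)\langle x_2,A_iq\rangle+\varsigma(q)+\sum_{j=1}^3\Gamma_j.$$
The term containing $o$ is omitted for the value oracle.

### 4.3 HARDNESS ANALYSIS

Call the instance *valid* if $\|A\|\le3$ and $\|A_i\|\le3$ for all $i$. By Lemma A.1 this has probability at least $1-2(n+1)e^{-k/2}\ge0.99$.

**Lemma 5** (Regularity). *A valid instance satisfies Assumptions 1 and 2.*

**Lemma 6** (Stationary points). *In a valid instance, $\|\nabla\Phi(x)\|\le\epsilon$ implies*
$$\|x_1/r\|<R\quad\text{and}\quad\langle v_T,x_1/r\rangle>1.\tag{5}$$

**Lemma 7** (Information). *Let $\pi=1$ for the value oracle and $\pi=2k$ for the gradient oracle. An algorithm making at most $nkT/(16\pi)$ queries outputs a point satisfying (5) with probability at most $0.11$.*

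The proofs are in Appendix C.

*Proof of Theorem 2.* Conditioned on validity, an algorithm with this budget succeeds with probability at most $0.11/0.99<2/3$. It therefore fails to solve some valid instance. Substituting (4) gives (a), since $k\ge d_1/2$, and also gives (b).

For the expectation case take $n=\lfloor c_*^2\kappa^2/\epsilon^2\rfloor\ge\kappa^4/2$. Drawing uniform indices simulates the expectation oracle, so (a) gives $\Omega(d_1\kappa^4\epsilon^{-3})$. $\square$

## 5 DISCUSSION

### 5.1 SPEEDUP OVER FIRST-ORDER METHODS

**Corollary 1.** *Suppose the conditions of Theorem 2 hold with $\mathcal K=\kappa^2$, and $d_1\ge C\kappa^{5/2}d_2\log^C(\kappa/\epsilon)$. Under Assumptions 1 and 2, the optimal number of value queries is*
$$\Theta\big(d_1\min\{\kappa n,\kappa^3\sqrt n\}\epsilon^{-2}\big)\ \text{ for finite sums},\qquad\Theta(d_1\kappa^4\epsilon^{-3})\ \text{ in the expectation case}.$$
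*For finite sums with $n\le\kappa^4$, every gradient method charged $d_1+d_2$ per query costs more than this by a factor $\Omega(\min\{\kappa,\kappa^2/\sqrt n\})$.*

*Proof.* Since $n\le\sqrt n\kappa/\epsilon$, the additive terms in Theorem 1 are dominated. Since $\min\{\kappa n,\kappa^3\sqrt n\}\ge\kappa\sqrt n$, the terms in $d_2$ are dominated too. Now compare with Theorem 2. $\square$

In this regime the optimal cost grows linearly in $n$ up to $n=\kappa^4$. The usual square-root growth begins only after that point.

### 5.2 WHAT REMAINS OPEN

We do not determine the optimal power of $\kappa$ multiplying $d_2$. For gradient queries, a gap of $\tilde O(\sqrt\kappa)$ to SICBO remains when $n\ge\kappa^2$, and a larger gap remains for smaller $n$. Our lower bounds need both dimensions to be large.

Our upper bound uses exact values, and we have not optimized the difference steps. The speedup concerns gradients priced at $d_1+d_2$ values, so it does not apply when reverse-mode differentiation is available.

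## 6 CONCLUSION

In high dimension, when the upper variable dominates, random subspaces attain the optimal zeroth-order complexity in the parameter range of Corollary 1. For $n\ll\kappa^4$ they are provably cheaper than any gradient method at the price of $d_1+d_2$ values per gradient.

## A USEFUL LEMMAS

**Lemma A.1** (Davidson and Szarek, 2001). *Let $Z$ be an $m\times j$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, every unit vector $u$ satisfies $\sqrt m-\sqrt j-t\le\|Zu\|\le\sqrt m+\sqrt j+t$.*

**Lemma A.2.** *Let $D_j$ be a finite adapted sequence of vectors with $\|D_j\|\le a$ and $\sum_j\|D_j\|^2\le V$ almost surely. For $\ell\ge1$, with probability at least $1-3e^{-\ell}$, every partial sum of $D_j-\mathbb E_{j-1}D_j$ has norm at most $C(\sqrt{V\ell}+a\ell)$.*

*Proof.* Put $Y_j=\|D_j\|^2/a^2\in[0,1]$. Since $e^{-Y_j}\le1-Y_j/2$, the process $\exp\sum_j(\frac12\mathbb E_{j-1}Y_j-Y_j)$ is a supermartingale. Thus $\sum_j\mathbb E_{j-1}\|D_j\|^2\le V':=2V+2a^2\ell$, except with probability $e^{-\ell}$.

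Stop before this predictable sum exceeds $V'$. By Theorem 3.4 of Pinelis (1994), a Hilbert-space martingale with increments at most $2a$ and predictable variance at most $V'$ ever reaches norm $t$ with probability at most $2\exp(-t^2/(2V'+4at/3))$. $\square$

**Lemma A.3.** *Let $Z\sim N(0,I/k)$. Take a bounded number of linear measurements of $Z$, choosing each one, and when to stop, from the earlier outcomes. Given the outcomes, $Z$ is Gaussian with covariance $(I-\mathcal P)/k$, where $\mathcal P$ projects onto the span of the measurement vectors.*

*Proof.* Use induction. Given the past, the next measurement vector is fixed. It reveals one coordinate of the remaining isotropic Gaussian, or nothing, and the orthogonal coordinates are independent of that one. $\square$

**Lemma A.4.** *If $Z$ is Gaussian with any mean, and its covariance satisfies $\Sigma\preceq I/k$ and $\operatorname{tr}\Sigma\ge1/2$, then $\Pr(\|Z\|\le1/5)\le e^{-k/10}$.*

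*Proof.* We have $\mathbb Ee^{-k\|Z\|^2/2}\le\det(I+k\Sigma)^{-1/2}\le e^{-k\operatorname{tr}\Sigma/4}\le e^{-k/8}$. Markov's inequality bounds the probability by $e^{k/50-k/8}$. $\square$

## B CONVERGENCE ANALYSIS

### B.1 PROOF OF LEMMA 2

The two distance bounds follow from strong convexity, because (3) gives $\|\nabla r_t(u_{t-1})\|\le4\delta$. It remains to prove the gradient bound.

**The procedure for $N\ge\kappa$.** We use the SARAH recursion (Nguyen et al., 2017). Put $K'=\lceil\sqrt{N/\kappa}\rceil$, $b=\lceil CK'\ell\rceil$ and $M=\lceil3\kappa b\rceil$. Compute gradients to accuracy $\omega=\delta/(100K'(M+1))$. The state is a point $u$ and a gradient estimate $s$. Round $t$ has two steps.

1. If $K'$ divides $t$, *refresh*: replace $s$ by an estimate of $\nabla r_t(u)$ with error at most $\delta$. Otherwise, add $b^{-1}[\nabla r_{t,\xi}(u)-\nabla r_{t-1,\xi}(u)]$ to $s$ for each of $b$ fresh samples.
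2. Repeat $M$ times: draw $\xi$, put $u'=u-s/b$, add $\nabla r_{t,\xi}(u')-\nabla r_{t,\xi}(u)$ to $s$, and replace $u$ by $u'$.

In the finite-sum case a refresh is a full pass. In the expectation case, form $O(\ell)$ independent means of $\lceil C\nu^2/\delta^2\rceil$ samples each. By the inequalities of Chebyshev and Hoeffding, a majority lie within $\delta/3$ of $\nabla r_t(u)$, except with probability $e^{-\ell}$. Any mean that is within $2\delta/3$ of a majority then has error at most $\delta$.

**One period.** Suppose a refresh succeeds at a point with $\|\nabla r_t(u)\|\le6\delta$. Then $\|s\|\le7\delta$ on entering step 2. Let $D$ denote an exact increment in that step. Contraction of the map $u\mapsto u-\nabla r_{t,\xi}(u)/b$ and co-coercivity give, respectively,
$$\|s+D\|\le\Big(1-\frac1{\kappa b}\Big)\|s\|,\qquad\|s+D\|^2\le\|s\|^2-b\|D\|^2.$$
Hence $\|s\|\le8\delta$ throughout, and $\|s\|\le7e^{-3}\delta+2M\omega\le\delta$ at the end. Telescoping the second inequality gives
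$$b\sum\|D\|^2\le49\delta^2+32M\delta\omega\le50\delta^2.$$

Under (3), step 1 of the next round keeps $\|s\|\le7\delta$, and its exact increments have squared norms summing to at most $\delta^2/b$. The argument therefore repeats until the next refresh.

Replace all increments by zero once (3) fails. Over the period, each increment then has norm at most $8\delta/b$, and their squared norms sum to at most $51K'\delta^2/b$.

The conditional means of the increments telescope to the change in the true gradient. So $s-\nabla r_t(u)$ is the sum of three terms:

- the refresh error, which is at most $\delta$;
- the computation errors, which total at most $\delta/50$;
- a martingale, which by Lemma A.2 is at most $\delta/2$ except with probability $3e^{-\ell}$.

Each round thus ends with $\|\nabla r_t(u)\|\le3\delta$. The next refresh starts from a gradient of norm at most $4\delta$, which closes the induction.

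**Initialization and cost.** Start at $u=0$. Run refresh rounds on $r_0$ with tolerances $2^j\delta,\dots,2\delta,\delta$, where $2^j\delta\in[1/2,1]$. Each starts from a gradient of norm at most six times its tolerance. The last one is round $0$.

A union bound gives the stated failure probability. The total cost is $O(\ell(N+M)+T(N/K'+M))=\tilde O(N+T\sqrt{N\kappa})$.

**The case $N=n<\kappa$.** Replace every round, including the initial ones, by a run of Katyusha. It reduces the expected optimality gap by a factor $\vartheta$ using $O((n+\sqrt{n\kappa})\log(1/\vartheta))$ gradients (Allen-Zhu, 2018, Theorem 2.1).

The initial gap is at most $18\kappa\delta^2$. Taking $\vartheta=e^{-\ell}/(18\kappa)$ gives a final gap at most $\delta^2$, and hence a gradient of norm at most $2\delta$, except with probability $e^{-\ell}$.

With the regularizer $\mu\|u\|^2/2$, Katyusha's updates are linear combinations of earlier iterates and Lipschitz gradients. For fixed samples, gradient errors of size $\omega$ therefore move the output by at most $\omega$ times a number depending only on $n,\kappa,\ell$. Choose $\omega$ to make this displacement at most $\delta$. $\square$

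### B.2 PROOF OF LEMMA 3

For $S=I$, parts (i) and (iv) are immediate, and the proofs of (ii) and (iii) below apply. So let $S$ be Gaussian, in which case $\sqrt K<\kappa$.

Take a $\sqrt K\kappa\eta$-net of the ball of radius $6K\kappa\eta$ about $y^*(\bar x)$, with at most $(1+12\sqrt K)^{d_2}$ points. Consider the following subspaces of $\mathbb R^{d_1}$:

- the column space of each $B_i(c^*(\bar x))$;
- for each net point $\hat y$, the span of $\nabla_xf(\bar x,\hat y)$ and the columns of $B(\bar x,\hat y)$.

Each has dimension at most $d_2+1\le m/16$. By Lemma A.1, except with probability $2(1+n+(1+12\sqrt K)^{d_2})e^{-m/32}\le e^{-\ell}$,
$$\|S\|\le2+\sqrt{d_1/m}\le\frac{3\kappa}{\sqrt K},\qquad\tfrac12\|w\|\le\|S^\top w\|\le2\|w\|\tag{6}$$
for every $w$ in these subspaces.

(i) For $c\in\mathcal B$, the Lipschitz continuity of the Hessian gives
$$\|S^\top B_i(c)\|\le2+\frac{3\kappa}{\sqrt K}\cdot20K\kappa\eta\le2+60\gamma\le3.$$

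(ii) Change $c$ first and then $z$. The difference is at most
$$\|S\|(1+\|z\|)\|c-c'\|+\|S^\top B_\xi(c')\|\|z-z'\|.$$
Now apply (i).

(iii) The derivative of $y^*(\bar x+S\lambda)$ is $-H^{-1}B^\top S$. While $c^*$ lies in $\mathcal B$, part (i) bounds this by $3\kappa$, so $c^*$ moves at speed at most $6\kappa$. It therefore cannot leave $\mathcal B$ along a ray of length $K\eta$. By (2) and (ii), $S^\top\nabla\Phi(\bar x+S\lambda)$ has Lipschitz constant at most $(9\kappa^2+6\kappa^2)\cdot6\kappa=90\kappa^3$.

(iv) Let $\hat y$ be the net point nearest to $y^*(x)$, and put $w=h((\bar x,\hat y),z(c^*(x)))$. This vector lies in one of our subspaces. Since $\|x-\bar x\|\le3\sqrt K\kappa\eta$,
$$\|\nabla\Phi(x)-w\|\le(1+\kappa)\cdot4\sqrt K\kappa\eta\le8\sqrt K\kappa^2\eta.$$
By (6),
$$\|S^\top\nabla\Phi(x)\|\ge\tfrac12\|\nabla\Phi(x)\|-\Big(\frac12+\frac{3\kappa}{\sqrt K}\Big)8\sqrt K\kappa^2\eta\ge\tfrac12\|\nabla\Phi(x)\|-28\kappa^3\eta.\qquad\square$$

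### B.3 PROOF OF THEOREM 1

Both trackers start from a gradient of norm at most $1$. Let $\mathcal G$ be the event that both satisfy Lemma 2 and every sketch satisfies Lemma 3, with $\bar x$ the first iterate of its epoch. The choice of $\ell$ gives $\Pr(\mathcal G)\ge0.99$.

**Tracking.** We claim that on $\mathcal G$,
$$\|y_t-y^*(x_t)\|\le9\kappa\eta,\qquad\|z_t-z(c_t)\|\le216\kappa^3\eta,\tag{7}$$
$$\|c_{t+1}-c_t\|\le24\kappa\eta,\qquad\|z_{t+1}-z_t\|\le504\kappa^3\eta.\tag{8}$$

Lemma 2 gives (7) at $t=0$. Assume (7) at time $t$, so that $\|z_t\|\le2\kappa$. By Lemma 3(i) and (iii), the segment from $c_t$ to $(x_{t+1},y_t)$ lies within $18K\kappa\eta$ of $c^*(\bar x)$. By Lemma 3(i), each $\nabla_yg_\xi$ changes along it by at most $3\eta=\delta_y$.

So (3) holds for $y$, which gives the first halves of (8) and of (7) at time $t+1$. Next, $\nabla_zR_\xi(\cdot,z_t)$ changes by at most $(1+2\kappa)24\kappa\eta\le\delta_z$. So (3) holds for $z$, which gives the second halves.

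**Estimation.** Put $G_t=S^\top\nabla\Phi(x_t)$. By (2), (7) and Lemma 3(ii), $\|S^\top h(c_t,z_t)-G_t\|\le C\gamma\epsilon$.

By (8), every sampled difference in step 2 has norm at most $C\gamma\epsilon$. Whether this bound holds for all $\xi$ is determined before the batch is drawn. Stop the sum of centered batch errors if it fails. This sum is a martingale with at most $K$ increments, each of second moment at most $C\gamma^2\epsilon^2/K$.

The sampling error in step 1 is zero for finite sums. In the expectation case its second moment is at most $10\kappa^2/N_x\le10\gamma^2\epsilon^2$ whenever $\|z_t\|\le2\kappa$. Finite differences add at most $2\gamma\epsilon$. Thus
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|v_t-G_t\|\big]\le C\gamma\epsilon.$$

**Descent.** We argue as for SPIDER (Fang et al., 2018). On $\mathcal G$, Lemma 3(iii) gives
$$\Phi(x_{t+1})\le\Phi(x_t)-\eta\|G_t\|+2\eta\|v_t-G_t\|+45\gamma\epsilon\eta.$$
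Sum over $t$ and apply Lemma 3(iv). For small $\gamma$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\nabla\Phi(\hat x)\|\big]\le\frac2{T\eta}+C\gamma\epsilon\le\frac\epsilon{10}.$$
By Markov's inequality, the algorithm succeeds with probability at least $0.89$.

**Cost.** We have $T=O(\kappa^3\epsilon^{-2})$. Steps 1 and 2 use $O(mN_x+mKT)$ values.

For finite sums with $K<\kappa^2$, we have $n<\kappa^4$, $m=O(d_1+d_2\ell)$ and $mK=O(nd_1/\kappa^2+\sqrt n\,d_2\ell)$. If $K\ge\kappa^2$, then $n\ge\kappa^4/4$ and $mK=O(d_1\sqrt n)$. Tracking costs $\tilde O(d_2(n+T\sqrt{n\kappa}))$. These terms sum to the stated bound.

In the expectation case, $m=d_1$ and $K=O(\kappa/\epsilon)$. We may take $\nu=1$ for $y$. We may take $\nu=8\kappa$ for $z$, because $\|\nabla_zR\|\le6$ implies $\|z\|\le7\kappa$. Both trackers then have $N=\tilde O(\kappa^6\epsilon^{-2})$, and cost $\tilde O(d_2\kappa^{13/2}\epsilon^{-3})$. $\square$

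## C HARDNESS ANALYSIS

### C.1 PROOF OF LEMMA 5

**The base function.** The function $\sum_t\psi(u_t)$ vanishes at $0$, is $\sqrt T$-Lipschitz, and is $1$-smooth. Its product with $\chi(X/R)$ is therefore $C\sqrt T$-Lipschitz and $C$-smooth, with $C$ independent of $C_0\ge1$. For large $C_0$, it follows that $M$ is $C$-smooth, $M(0)=0$, and
$$\|\nabla M\|\le C\sqrt T,\qquad M\ge-\Lambda T/2,\qquad\|\nabla M(X)\|\ge1\ \text{ if }\|X\|\ge R.\tag{9}$$
The middle bound comes from minimizing $\mathcal H_R(X)/\Lambda-\sqrt T\|X\|$.

**The corrections.** The parameters satisfy
$$s=b\kappa w_1^2,\qquad s\kappa^2=b\kappa w_2^2,\qquad\frac{s\sqrt n\,w_3}{\kappa r}=s\sqrt n\Lambda\le b\kappa w_3^2.$$
The vector $W$ is a block of $c/w_1$, and $W/\kappa$ is a block of $c/w_2$. Also $X=\frac J{a\kappa}\,p/w_1$ and $X/\Lambda=\frac1a\,p/w_3$.

Since the bumps $\beta_I$ have disjoint supports, each $F_j$ satisfies the hypothesis of Lemma 4 with $\eta_0=C(a,\alpha)\,b$. We take $b$ small enough that $\eta_0$ is as small as needed.

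**The lower objective.** The term containing $A_i$ has derivatives up to order three bounded by $Ca$. It is affine in $q$ except where $1\le\|q\|\le2$, and there $\nabla^2\varsigma\succeq c_0I/2$. For small $a$, its sum with $\varsigma$ is convex in $q$. Hence
$$\nabla^2_{yy}g_i\succeq(2-C\eta_0)\mu I\succeq\mu I,$$
$$\|\nabla^2g_i\|\le2\mu+\frac2{\sqrt\kappa}+\frac14+Ca+C\eta_0\le1,\qquad\|\nabla^3g_i\|\le\frac14+Ca+C\eta_0\le1.$$
Only the term containing $A_i$ depends on $i$. All variances in Assumption 2 are therefore at most $Ca^2\le1$.

**The upper objective.** Its smoothness constant is at most $Cs/(a\kappa r)^2+b\le Cb/a^2\le1$. Since $sT\le1$, we have $s\sqrt T\le\sqrt s\le\sqrt b\,\kappa r$. Thus
$$\|\nabla_yf\|\le\tfrac14\big(\sqrt3+C\sqrt b/a+bw_2\big)\le1.$$

**The lower solution.** Without the terms $\Gamma_j$, the function $g$ is minimized at $p=a\kappa x_1$, $o=Jx_2$ and $q=q^*(x_2)$, where $q^*$ minimizes
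$$\mu\|q\|^2-\frac{2a}{\sqrt n}\chi(x_2)\chi(q)\langle x_2,Aq\rangle+\varsigma(q).\tag{10}$$
Keep these values and put $e_j=F_j$. Near this point, Lemma 4 gives $\mu e_j^2+\Gamma_j=\mu(e_j-F_j)^2$, whose gradient vanishes at the point. So the point is $y^*(x)$.

Consequently $\Phi=\frac s4\Psi$, where
$$\Psi(X,W)=M(X)+\frac{\mathcal H_\kappa(W)}\kappa+\frac{F_1+F_2+F_3}s\tag{11}$$
is evaluated at $X=x_1/r$, $W=x_2/r$ and $q=q^*(x_2)$.

Since $|F_j|<1/64$ and $s\Lambda T\le1$, (9) gives $\Phi(0)-\inf\Phi\le1$. Only the block $e$ of $y^*(0)$ can be nonzero, so $\|y^*(0)\|\le1$. $\square$

### C.2 PROOF OF LEMMA 6

By (11), $\nabla\Phi=(2\epsilon/\alpha^3)\nabla\Psi$. So assume $\|\nabla\Psi(X,W)\|\le\alpha^3/2$. In this proof $C$ is independent of $\alpha$, $a$ and $b$.

**Step 1: $\|W\|<1$.** Implicit differentiation of (10) gives $\|\nabla q^*\|\le Ca\kappa/\sqrt n$. Hence the $W$-gradient of $F_3/s$ has norm at most $C\alpha$. That of $F_1/s$ has norm at most $C\alpha^2$.

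The remaining terms have $W$-gradient
$$(1-1/\kappa)\chi(W/\kappa)W+W/\max\{\kappa,\|W\|\}.$$
This equals $W$ for $\|W\|\le\kappa$ and has norm at least $1$ otherwise. For small $\alpha$ we conclude that $\|W\|<1$.

On the set $\|W\|<1$, the point $q=a\kappa A^\top x_2/\sqrt n$ has norm at most $3a\kappa r<w_3<1/4$. It is a stationary point of (10), so it equals $q^*$. Therefore
$$F_3/s=-\alpha\sum_{t<T}\beta_{[t]}(X)\langle Av_t,W\rangle.\tag{12}$$

**Step 2: $X$ is near a vertex.** By (12), the $X$-gradient of $(F_1+F_3)/s$ has norm at most $C\alpha$. Thus $\|\nabla M(X)\|\le1/16$, and (9) gives $\|X\|<R$.

Let $X^\perp$ be the part of $X$ orthogonal to $v_1,\dots,v_T$. Then
$$\nabla M(X)=X^\perp/\Lambda+\sum_t\big(u_t/\Lambda-\psi'(u_t)\big)v_t.$$
Each coefficient is within $\delta$ of $\phi(u_t)$, where $\phi(u)=u/\Lambda-\min\{|u|,1\}$. Hence
$$\|X^\perp\|^2/\Lambda^2+\sum_t\phi(u_t)^2\le(1/16+\delta\sqrt T)^2\le1/100.$$

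The function $\phi$ has three ranges.

- For $u<-1$ we have $|\phi(u)|>1$, so this case does not occur.
- For $|u|\le1$ we have $\phi(u)\le-|u|/\Lambda$.
- For $u>1$ we have $\phi(u)=(u-\Lambda)/\Lambda$.

With $I=\{t:u_t>1\}$, it follows that $\|X-X_I\|\le\Lambda/10$. So $\beta_I=1$ near $X$, and all other bumps vanish there.

**Step 3: $I=[T]$.** Suppose not, and put $j=j(I)$. If $I=[t]$, then (12) gives
$$\nabla_W\Psi=W-\alpha Av_t+\nabla_WF_1/s.$$
Thus $\|W-\alpha Av_t\|\le\alpha^3/2+C\alpha^2\le\alpha/10$, and $L_I(W)=1$. For every other $I$ we have $L_I=1$ by definition.

Since $|u_j|\le1$, we have $\theta'(u_j)=1$. Therefore
$$\langle\nabla_X\Psi,v_j\rangle\le\phi(u_j)+\delta-\alpha^3\le-\tfrac34\alpha^3,$$
a contradiction. Hence $I=[T]$ and $u_T>1$. $\square$

### C.3 PROOF OF LEMMA 7

Fix the algorithm's random seed. Append one query with $x=\hat x$ and $p=a\kappa\hat x_1$, so that the last query has $X=\hat x_1/r$. Put $Q_0=\lfloor nk/(4\pi)\rfloor$. Since $T\ge16$, there are at most $Q=\lfloor(Q_0+1)T/2\rfloor$ queries. Our choice of $m$ ensures $600T\le m$ and $n\le m\le k\le d_1$.

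**A simulated oracle.** The simulation starts in stage $0$. A query in stage $t<T$ is a *hit* if $\|W/\alpha-Av_t\|\le1/5$, and a *miss* otherwise. It is answered after deleting the following terms from the definitions of $M$, $F_1$ and $F_3$:

- the terms $\psi(u_j)$ with $j>t$;
- all terms containing $\beta_I$ with $I\not\subseteq[t]$;
- for a miss, the term of $F_1$ with $I=[t]$.

After a hit, the stage increases by one. The simulation stops if it reaches stage $T$.

The answer to a miss depends only on $v_0,\dots,v_t$, the keys $Av_0,\dots,Av_{t-1}$, and at most $\pi$ linear measurements of one matrix $A_i$. For a value query, the measurement is $\langle x_2,A_iq\rangle$. For a gradient query, the measurements are the entries of $A_iq$ and $A_i^\top x_2$. The answer to a hit may also depend on $Av_t$ and $v_{t+1}$.

In particular, all queries through the end of stage $t$ are determined by the matrices and by $v_0,\dots,v_t$.

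**The simulation is usually exact.** Call a query in stage $t$ *regular* if $\|X\|>2R$, or if $|u_j|<\delta$ for all $j>t$. Near a regular query every deleted term vanishes. Indeed, $\beta_I(X)\ne0$ forces $\|X\|<R$ and $u_j\ge3\Lambda/4$ for all $j\in I$, while $L_{[t]}$ vanishes near a miss.

Given the matrices and $v_0,\dots,v_t$, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. By the standard bound for spherical caps and a union bound, some query is irregular with probability at most
$$2QT^2\exp\big(-m\delta^2/(16R^2)\big)\le0.01.$$
The last inequality uses (4) and the choice of $m$.

If all queries are regular and stage $T$ is not reached, the simulated run is the true run and its output violates (5). It remains to show that stage $T$ is reached with probability at most $0.1$.

**Each stage is usually long.** Call a stage *short* if it is completed within $Q_0$ queries. Fix $t<T$.

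For the analysis, measure all the vectors $A_iv_j$, $i\in[n]$, at the start of each stage $j<t$. Given the frame $(v_j)$, every event before stage $t$ is then determined by linear measurements already taken. This includes which queries were hits, so Lemma A.3 applies.

When stage $t$ starts, the matrices $A_i$ are conditionally independent Gaussians with covariances $(I-\mathcal P_i)/k$. Here $\mathcal P_i$ is an orthogonal projector on $\mathbb R^{k\times m}$, and
$$\sum_i\operatorname{rank}\mathcal P_i\le Q\pi+nkT\le3nkT.$$

Let $\Pi$ be the projector $Z\mapsto Zv_tv_t^\top$, and put $Y=\sum_i\operatorname{tr}(\mathcal P_i\Pi)$. The projectors $\mathcal P_i$, and whether stage $t$ is reached, are determined by the matrices and $v_0,\dots,v_{t-1}$. Given these, $\mathbb E\Pi\preceq2I/m$. Hence $\mathbb EY\le6nkT/m\le nk/100$. So the probability that stage $t$ starts with $Y>nk/4$ is at most $0.04$.

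Suppose instead that $Y\le nk/4$. Condition on the frame and on the measurements so far. Continue for up to $Q_0$ queries, answering each as though it were a miss. This continuation makes the same queries as the simulation, up to and including the first hit. It uses only linear measurements, so Lemma A.3 still applies.

Each new measurement raises $Y$ by at most $1$, so $Y\le nk/2$ throughout. Before each query, the conditional covariance $\Sigma$ of $Av_t=n^{-1/2}\sum_iA_iv_t$ therefore satisfies
$$\Sigma\preceq I/k,\qquad\operatorname{tr}\Sigma=\frac1{nk}\sum_i\big(k-\operatorname{tr}(\mathcal P_i\Pi)\big)=1-\frac Y{nk}\ge\frac12.$$
By Lemma A.4, one of these queries is a hit with probability at most $nke^{-k/10}\le0.01$. Thus stage $t$ is short with probability at most $0.05$.

**Conclusion.** The expected number of short stages is at most $T/20$. Completing all $T$ stages within $Q\le(Q_0+1)T/2$ queries requires at least $T/2$ short stages. By Markov's inequality, this has probability at most $0.1$. $\square$
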